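\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{Rk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\begin{center}
{\Large\sc A short proof of the joint limit theorems for semirecursive kernel estimators of the location and size of the mode}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
{\bf Abstract:} Mokkadem, Pelletier and Thiam obtained a central limit theorem and a compact law of the iterated logarithm for semirecursive kernel estimators of the location and size of the mode of a density. We derive both from one elementary estimate of a Laplace transform, without covering arguments or strong approximation. Several of the original assumptions become unnecessary. We also show that one of the original bandwidth ranges is too wide, and we give a centring that is valid on all of it.
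\end{quote}

\noindent{\bf AMS Subj. Classification:} 62G07, 62G20, 60F15\\
{\bf Key words:} mode of a density; recursive kernel estimator; asymptotic normality; compact law of the iterated logarithm

\section{Introduction}

Consider independent observations $X_1,X_2,\dots$ from a density $f$ on $\R^d$ that attains its maximum at a single point $\theta$. We are concerned with the simultaneous estimation of $\theta$ and $\mu=f(\theta)$.

Kernel estimation of $\theta$ goes back to Parzen \cite{parzen}. For the limit law of his estimator see Romano \cite{romano}, and for its law of the iterated logarithm see Mokkadem and Pelletier \cite{mp03}. In regression, the location and size of a peak were treated together by M\"uller \cite{muller}. Here the starting point is the recursive density estimator of Wolverton and Wagner \cite{ww}, whose pointwise law of the iterated logarithm is studied in \cite{wd,mps}. Given a kernel $K$ and two bandwidths $(h_n)$ and $(\tilde h_n)$, put
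\[
f_n(x)=\frac1n\sum_{i=1}^n\frac1{h_i^d}K\Big(\frac{x-X_i}{h_i}\Big),\qquad
\tilde f_n(x)=\frac1n\sum_{i=1}^n\frac1{\tilde h_i^d}K\Big(\frac{x-X_i}{\tilde h_i}\Big).
\]
The semirecursive estimators are a measurable maximizer $\theta_n$ of $f_n$ and the value $\tilde\mu_n=\tilde f_n(\theta_n)$.

Mokkadem, Pelletier and Thiam \cite{mpt} determined the joint weak and strong convergence rates of $(\theta_n,\tilde\mu_n)$. Their proof is the only one we know. It controls $f_n$ and its derivatives by the uniform deviation principles of \cite{mpt06}, and obtains the weak rate from Lyapunov's theorem. For the strong rate it first treats Gaussian sums, using a theorem of Koval \cite{koval}, a blocking argument and a projection from a higher dimension. It then returns to the kernel sums through Einmahl's strong approximation \cite{einmahl} and a summation by parts.

Our purpose is to replace these tools by one inequality: for a sum of small independent centred variables, the logarithm of the Laplace transform is close to half the variance. Integrated over $x\in\R^d$, this inequality gives all the uniform bounds we need. Applied at $x=\theta$, it gives the central limit theorem and both halves of the law of the iterated logarithm. The tail conditions on $f$ in \cite{mpt} are no longer needed, nor is the additional bandwidth assumption (A6) made there for the strong rate.

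The ingredients are classical. Bounding a supremum by the integral of an exponential is the device of Salem and Zygmund \cite{sz} for random trigonometric polynomials; we use $\cosh-1$ so that it works on the whole space. Finding a limit set from lower bounds on the probabilities of small neighbourhoods follows de Acosta \cite{acosta}. We get these bounds by Cram\'er's change of measure, as in the proof of the G\"artner--Ellis theorem \cite[Section 2.3]{dz}. Laplace transforms of recursive kernel sums were already expanded in \cite{mpt06}, and general compact laws for matrix-normalized sums are proved in \cite{mp07}. From \cite{mpt} we keep the reduction to $(\nabla f_n(\theta),\tilde f_n(\theta))$ and the use of the parity of $K$. No result of these papers is assumed below.

We first state the strong consistency, then the weak and the strong rates. Part i) of each theorem of \cite{mpt} is false as printed for some bandwidths; Section \ref{scope} gives a counterexample and the correction. All references to statements in \cite{mpt} are to the arXiv version.

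\section{Assumptions and Main Results}

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $\|\cdot\|_\infty$ for the supremum norm over $\R^d$, and $\ell_n=\sqrt{2\log\log n}$. Integrals without limits are over $\R^d$.

\subsection{Strong consistency}

\begin{description}
\item[(H1)] $K$ is even, integrable and H\"older continuous, and $\int K=1$.
\item[(H2)] $f$ is uniformly continuous, and $f(x)<f(\theta)$ for $x\ne\theta$.
\item[(H3)] $h_n=h(n)$ and $\tilde h_n=\tilde h(n)$, where $h$ and $\tilde h$ are positive regularly varying functions of indices $-a$ and $-\tilde a$, with $0<a<1/(d+4)$ and $0<\tilde a<1/(d+2)$.
\end{description}
An integrable, uniformly continuous function vanishes at infinity and is bounded. This applies to $K$ and $f$, and later to the derivatives of $K$.

\begin{prop}\label{cons}
Under (H1)--(H3), $\theta_n\to\theta$ and $\tilde\mu_n\to\mu$ almost surely.
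\end{prop}

\subsection{Weak convergence rate}

Fix an integer $q\ge2$.
\begin{description}
\item[(H4)] $K$ is twice differentiable, and its partial derivatives of orders one and two are integrable and H\"older continuous. Moreover, $\int\|y\|^q|K(y)|dy<\infty$, and $\int y^\alpha K(y)dy=0$ for all multi-indices with $1\le|\alpha|<q$.
\item[(H5)] $f$ has bounded differentials up to order $q+2$, and $D^2f(\theta)$ is nonsingular.
\end{description}
The bias is governed by the function
\[
\psi(x)=(-1)^q\sum_{|\alpha|=q}\frac{\partial^\alpha f(x)}{\alpha!}\int y^\alpha K(y)dy .
\]

\begin{Rk}\rm
Assumptions (A1)--(A5) of \cite{mpt} imply (H1)--(H5). Three points deserve a word. First, under (A4), $\nabla K$ is Lipschitz and $\|y\|\,\|\nabla K(y)\|$ is integrable, so $\nabla K$ is integrable. Second, (A4) requires $\int_\R y_j^kK(y)dy_j=0$ for $1\le k<q$. By Fubini's theorem, all moments of degrees $1,\dots,q$ then vanish, except possibly $\beta_j^q=\int y_j^qK(y)dy$. Thus $\psi=\frac{(-1)^q}{q!}\sum_j\beta_j^q\,\partial^qf/\partial x_j^q$, as in \cite{mpt}. Third, $f$ and $D^{q+2}f$ are bounded there. The Taylor polynomials of $y\mapsto f(x+y)$ of degree $q+1$ are therefore bounded on the unit ball, uniformly in $x$, and so are their coefficients.
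\end{Rk}

The bandwidth conditions are those of \cite{mpt}, the two cases of (C2) being merged into an equivalent one.
\begin{description}
\item[(C1)] Either i) $\dfrac1{d+4}<\tilde a<\dfrac q{d+2q+2}$ and $\dfrac{\tilde a}q<a<\dfrac{1-2\tilde a}{d+2}$,\\[4pt]
or ii) $\dfrac1{d+2q}<\tilde a\le\dfrac1{d+4}$ and $\dfrac1{d+2q+2}<a<\dfrac{1+\tilde ad}{2(d+2)}$.
\item[(C2)] $\dfrac{\tilde a}2<a<\dfrac1{d+2q+2}$ and $n\tilde h_n^{d+2q}\to\infty$.
\end{description}
Set $G=\int\nabla K\,\nabla K^T$, $D(c,\tilde c)=\diag(\sqrt c\,I_d,\sqrt{\tilde c})$, $A=\diag(-[D^2f(\theta)]^{-1},1)$, and
\[
\Sigma=\diag\Big(\frac{\mu G}{1+a(d+2)},\frac{\mu\int K^2}{1+\tilde ad}\Big),\qquad
B=\begin{pmatrix}\nabla\psi(\theta)/(1-aq)\\ \psi(\theta)/(1-\tilde aq)\end{pmatrix}.
\]
By convention, the first block of $B$ is $0$ if $aq\ge1$, and the second is $0$ if $\tilde aq\ge1$. The matrix $\Sigma$ is positive definite: if $u^TGu=0$ with $u\neq0$, then $K$ is constant on the lines parallel to $u$, hence zero. Finally, put
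\[
\Theta_n=\begin{pmatrix}\sqrt{nh_n^{d+2}}\,(\theta_n-\theta)\\ \sqrt{n\tilde h_n^d}\,(\tilde\mu_n-\mu)\end{pmatrix},\qquad
D_n=D\big(nh_n^{d+2q+2},\,n\tilde h_n^{d+2q}\big),
\]
so that the two blocks of $D_n^{-1}\Theta_n$ are $h_n^{-q}(\theta_n-\theta)$ and $\tilde h_n^{-q}(\tilde\mu_n-\mu)$.

\begin{theo}\label{weak}
Assume (H1)--(H5).
\begin{description}
\item[i)] If (C1) holds and $nh_n^{d+2q+2}\to0$, then $\Theta_n\xrightarrow{\mathcal D}\mathcal N(0,A\Sigma A)$.
\item[ii)] If $a=1/(d+2q+2)$, $\tilde a=1/(d+2q)$ and $D_n\to D(c,\tilde c)$ for some $c,\tilde c\ge0$, then $\Theta_n\xrightarrow{\mathcal D}\mathcal N(D(c,\tilde c)AB,A\Sigma A)$.
\item[iii)] If (C2) holds, then $D_n^{-1}\Theta_n\to AB$ in probability.
\end{description}
\end{theo}

\subsection{Strong convergence rate}

For $b\in\R^{d+1}$, define the ellipsoid
\[
\mathcal E(b)=\big\{\nu\in\R^{d+1}:\ (A^{-1}\nu-b)^T\Sigma^{-1}(A^{-1}\nu-b)\le1\big\}.
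\]
The almost sure counterpart of (C2) is
\begin{description}
\item[(C$'$2)] (C2) holds and $n\tilde h_n^{d+2q}/\ell_n^2\to\infty$.
\end{description}

\begin{theo}\label{strong}
Assume (H1)--(H5).
\begin{description}
\item[i)] If (C1) holds and $nh_n^{d+2q+2}/\ell_n^2\to0$, then almost surely $(\Theta_n/\ell_n)$ is relatively compact with limit set $\mathcal E(0)$.
\item[ii)] If $a=1/(d+2q+2)$, $\tilde a=1/(d+2q)$ and $D_n/\ell_n\to D(c,\tilde c)$ for some $c,\tilde c\ge0$, then almost surely $(\Theta_n/\ell_n)$ is relatively compact with limit set $\mathcal E(D(c,\tilde c)B)$.
\item[iii)] If (C$'$2) holds, then $D_n^{-1}\Theta_n\to AB$ almost surely.
\end{description}
\end{theo}

\subsection{The scope of condition (C1)}\label{scope}

In \cite{mpt}, Parts i) are stated under (C1) alone, and Remark 5 there asserts that (C1) implies $nh_n^{d+2q+2}\to0$. This is so when $a>1/(d+2q+2)$, in particular under (C1)ii), but (C1)i) allows smaller values of $a$. The next result, which is not needed for Theorems \ref{weak} and \ref{strong}, covers the whole of (C1).

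\begin{prop}\label{fix}
i) Assume (H1)--(H5) and (C1), and let $\bar\theta_n$ maximize $\E f_n$. The conclusions of Theorems \ref{weak}\,i) and \ref{strong}\,i) hold when $\theta_n-\theta$ is replaced by $\theta_n-\bar\theta_n$ in $\Theta_n$.

ii) Without this replacement, both conclusions can fail under (C1) and Assumptions (A1)--(A6) of \cite{mpt}.
\end{prop}

In particular, under (C1), the central limit theorem as printed in \cite{mpt} holds if and only if $\sqrt{nh_n^{d+2}}(\bar\theta_n-\theta)\to0$.

\section{Proofs}

We use three standard properties of a positive sequence $u_n=u(n)$, where $u$ is regularly varying of index $\rho$ (see \cite[Chapter 1]{bgt}).
\begin{description}
\item[(V1)] $u_n=n^{\rho+o(1)}$.
\item[(V2)] Let $m,n\to\infty$. If $m/n\to1$, then $u_m/u_n\to1$. If $m/n\to\infty$ and $\rho<0$, then $u_m/u_n\to0$.
\item[(V3)] If $\rho>-1$ and $c_i\to c$, then $(nu_n)^{-1}\sum_{i\le n}u_ic_i\to c/(1+\rho)$.
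\end{description}
The last one is Karamata's theorem combined with Toeplitz's lemma. From probability we need only the Borel--Cantelli lemmas, Doob's maximal inequality, Slutsky's lemma and the continuity theorem for moment generating functions.

Section \ref{s1} contains the Laplace estimate and the uniform bound, and Section \ref{s2} proves consistency. Section \ref{s3} reduces $\Theta_n$ to a normalized sum $W_n$ of independent vectors, which is studied in Section \ref{s4}. The theorems are deduced in Section \ref{s5}, and Proposition \ref{fix} in Section \ref{s6}.

\subsection{A Laplace estimate and a uniform bound}\label{s1}

\begin{lemma}\label{lap}
Let $Y_1,\dots,Y_n$ be independent centred variables with $|Y_i|\le\delta\le1$. If their sum $S$ has variance $\sigma^2$, then $|\log\E e^S-\sigma^2/2|\le\delta\sigma^2$.
\end{lemma}

\paragraph{Proof.}
Put $\sigma_i^2=\E Y_i^2$ and $x_i=\E e^{Y_i}-1$. Since $|e^y-1-y-y^2/2|\le|y|^3/4$ on $[-1,1]$, we have $|x_i-\sigma_i^2/2|\le\delta\sigma_i^2/4$. Hence $0\le x_i\le\sigma_i^2\le\delta$ and $|\log(1+x_i)-x_i|\le x_i^2/2\le\delta\sigma_i^2/2$. Sum over $i$. \hfill$\Box$

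\begin{lemma}\label{unif}
Let $f$ be bounded, let $L$ be integrable and H\"older continuous, and let $(b_n)$ be positive and regularly varying of index $-\beta$, with $0<\beta<1/d$. For a fixed $j\ge0$, set
\[
Z_n(x)=\sqrt{\frac{b_n^{d+2j}}n}\sum_{i=1}^n\frac1{b_i^{d+j}}
\Big[L\Big(\frac{x-X_i}{b_i}\Big)-\E L\Big(\frac{x-X_i}{b_i}\Big)\Big].
\]
Then $\|Z_n\|_\infty=O(\log n)$ almost surely.
\end{lemma}

\paragraph{Proof.}
By (V1), the $n$ summands of $Z_n(x)$, prefactor included, are bounded by $n^{-(1-\beta d)/2+o(1)}$ uniformly in $x$. The variance of $Z_n(x)$ satisfies
\[
\sigma_n^2(x)\le\frac{b_n^{d+2j}}n\sum_{i=1}^n b_i^{-d-2j}\int L^2(y)f(x-b_iy)dy .
\]
As $f$ is bounded and integrable, (V3) shows that $\|\sigma_n^2\|_\infty$ and $\int\sigma_n^2$ are bounded in $n$. For large $n$, Lemma \ref{lap} applied to $\pm Z_n(x)$ gives
\[
\E\cosh Z_n(x)-1\le e^{2\sigma_n^2(x)}-1\le C\sigma_n^2(x),
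\]
with $C$ independent of $n$ and $x$. So $\mathcal I_n=\int(\cosh Z_n(x)-1)dx$ satisfies $\E\mathcal I_n=O(1)$. By Markov's inequality and Borel--Cantelli, almost surely $\mathcal I_n\le n^2$ for large $n$.

By (V1) again, the H\"older constant of $Z_n$ is at most a fixed power of $n$. Hence there is $M$ such that, for large $n$, $|Z_n(x)-Z_n(y)|\le1$ whenever $y$ lies in the cube of side $n^{-M}$ centred at $x$. If $|Z_n(x)|\ge1$, integration over this cube gives
\[
n^{-Md}\big[\cosh(|Z_n(x)|-1)-1\big]\le\mathcal I_n\le n^2 ,
\]
which proves the lemma. \hfill$\Box$

\medskip
Taking $L=\partial^\alpha K$ and $j=|\alpha|$, we obtain
\begin{equation}\label{fluct}
\|\partial^\alpha f_n-\E\,\partial^\alpha f_n\|_\infty=O\bigg(\frac{\log n}{\sqrt{nh_n^{d+2|\alpha|}}}\bigg)\quad\text{a.s.}
\end{equation}
This holds for $\alpha=0$ under (H1)--(H3), and for $|\alpha|\le2$ if (H4) is added. The same is true of $\tilde f_n$, with $\tilde h_n$ in place of $h_n$.

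\subsection{Proof of Proposition \ref{cons}}\label{s2}

We have
\begin{equation}\label{mean}
\E f_n(x)=\frac1n\sum_{i=1}^n\int K(y)f(x-h_iy)dy ,
\end{equation}
and $\int|K(y)|\,\|f(\cdot-h_iy)-f\|_\infty\,dy\to0$ by uniform continuity and dominated convergence. Thus $\|\E f_n-f\|_\infty\to0$, and by \eqref{fluct}, $\|f_n-f\|_\infty\to0$ a.s. Likewise $\|\tilde f_n-f\|_\infty\to0$ a.s. Since $\theta_n$ maximizes $f_n$, we have $0\le\mu-f(\theta_n)\le2\|f_n-f\|_\infty$. As $f$ is continuous, vanishes at infinity and has a unique maximizer, $\theta_n\to\theta$ a.s. It follows that $\tilde f_n(\theta_n)\to\mu$ a.s. \hfill$\Box$

\subsection{Reduction to a sum of independent vectors}\label{s3}

From now on (H1)--(H5) are in force. Set
\[
W_n=\begin{pmatrix}\sqrt{nh_n^{d+2}}\,[\nabla f_n(\theta)-\E\nabla f_n(\theta)]\\
\sqrt{n\tilde h_n^d}\,[\tilde f_n(\theta)-\E\tilde f_n(\theta)]\end{pmatrix},
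\]
and introduce the rate exponents of the two estimators,
\[
r=\min\Big\{aq,\frac{1-a(d+2)}2\Big\},\qquad s=\min\Big\{\tilde aq,\frac{1-\tilde ad}2\Big\}.
\]

\begin{lemma}\label{lin}
If $r>\max\{\tilde a,s/2\}$, then almost surely, for large $n$,
\begin{equation}\label{master}
\Theta_n=A_n\big[W_n+D_n(B+o(1))+o(1)\big],
\end{equation}
where $A_n$ commutes with $D_n$ and $A_n\to A$.
\end{lemma}

\paragraph{Proof.}
\emph{The bias.} For $|\alpha|\le2$, differentiating \eqref{mean} gives
\[
\E\,\partial^\alpha f_n-\partial^\alpha f=\frac1n\sum_{i=1}^nh_i^q\,c_i,\qquad
c_i(x)=h_i^{-q}\int K(y)\big[\partial^\alpha f(x-h_iy)-\partial^\alpha f(x)\big]dy .
\]
In Taylor's formula the terms of degree less than $q$ integrate to zero. So $c_i(x)$ is bounded in $(i,x)$ and, by dominated convergence, tends to $\partial^\alpha\psi(x)$. By (V1),
\begin{equation}\label{bias}
\|\E\,\partial^\alpha f_n-\partial^\alpha f\|_\infty\le n^{-\min\{aq,1\}+o(1)} .
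\end{equation}
Recall that $\nabla f(\theta)=0$. If $aq<1$, (V3) gives $h_n^{-q}\E\nabla f_n(\theta)\to\nabla\psi(\theta)/(1-aq)$. If $aq\ge1$, \eqref{bias} gives $\sqrt{nh_n^{d+2}}\,\E\nabla f_n(\theta)\to0$. The same arguments apply to $\tilde f_n$. In all cases, therefore,
\begin{equation}\label{attheta}
\begin{pmatrix}\sqrt{nh_n^{d+2}}\,\nabla f_n(\theta)\\ \sqrt{n\tilde h_n^d}\,[\tilde f_n(\theta)-\mu]\end{pmatrix}
=W_n+D_n(B+o(1))+o(1).
\end{equation}
Moreover, \eqref{fluct}, \eqref{bias} and their analogues for $\tilde f_n$ show that almost surely
\begin{gather*}
\|D^2f_n-D^2f\|_\infty\to0,\\
\|\nabla f_n(\theta)\|\le n^{-r+o(1)},\qquad
\|\nabla\tilde f_n-\nabla f\|_\infty\le n^{-s+\tilde a+o(1)} .
\end{gather*}

\emph{The location.} Since $\nabla f_n(\theta_n)=0$,
\begin{equation}\label{taylor}
H_n(\theta_n-\theta)=-\nabla f_n(\theta),\qquad H_n=\int_0^1D^2f_n\big(\theta+t(\theta_n-\theta)\big)dt .
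\end{equation}
By Proposition \ref{cons} and the uniform convergence of $D^2f_n$, we have $H_n\to D^2f(\theta)$ a.s. In particular $\|\theta_n-\theta\|\le n^{-r+o(1)}$.

\emph{The size.} The mean value theorem for $\tilde f_n-f$ gives
\begin{align*}
|\tilde\mu_n-\tilde f_n(\theta)|&\le\|\theta_n-\theta\|\,\|\nabla\tilde f_n-\nabla f\|_\infty+|f(\theta_n)-f(\theta)|\\
&\le n^{-s-(r-\tilde a)+o(1)}+n^{-2r+o(1)} .
\end{align*}
By hypothesis this is $O(n^{-s-\varepsilon})$ for some $\varepsilon>0$, hence $o\big(\tilde h_n^q+(n\tilde h_n^d)^{-1/2}\big)$. So \eqref{attheta} remains true almost surely with $\tilde\mu_n$ in place of $\tilde f_n(\theta)$. Multiplying it by $A_n=\diag(-H_n^{-1},1)$ gives \eqref{master}. \hfill$\Box$

\subsection{Weak and almost sure behaviour of $W_n$}\label{s4}

\begin{lemma}\label{lim}
We have $W_n\xrightarrow{\mathcal D}\mathcal N(0,\Sigma)$. Almost surely, $(W_n/\ell_n)$ is bounded and its limit set is $\mathcal K=\{\nu:\nu^T\Sigma^{-1}\nu\le1\}$.
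\end{lemma}

\paragraph{Proof.}
\emph{The Laplace transform.} Put
\[
\phi_i(y)=\begin{pmatrix}h_i^{-d/2}\nabla K(y/h_i)\\ \tilde h_i^{-d/2}K(y/\tilde h_i)\end{pmatrix},\qquad
Q_i=D(h_i^{-d-2},\tilde h_i^{-d}),\qquad \Delta_n=n^{-1/2}Q_n^{-1}.
\]
Then $W_n=\Delta_nS_n$, where $S_n=\sum_{i\le n}\xi_i$ and $\xi_i=Q_i[\phi_i(\theta-X_i)-\E\phi_i(\theta-X_i)]$. The diagonal entries of $\Delta_n$ vary regularly with negative indices.

Since $K$ is even and $\nabla K$ is odd, $\mu\int\phi_i\phi_i^T$ equals $\Gamma=\mu\diag(G,\int K^2)$ for every $i$. The distance from $\E[(\phi_i\phi_i^T)(\theta-X_i)]$ to $\Gamma$ is thus at most $\int\|\phi_i(y)\|^2|f(\theta-y)-\mu|dy$, that is,
\[
\int\|\nabla K(z)\|^2|f(\theta-h_iz)-\mu|dz+\int K^2(z)|f(\theta-\tilde h_iz)-\mu|dz .
\]
This tends to $0$, and $\E\phi_i(\theta-X_i)=O(h_i^{d/2}+\tilde h_i^{d/2})$. Hence $\Gamma_i=\Cov\phi_i(\theta-X_i)\to\Gamma$. Applying (V3) to each entry, we get
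\[
\Cov W_n=\frac1n\sum_{i=1}^nQ_n^{-1}Q_i\Gamma_iQ_iQ_n^{-1}\to\Sigma .
\]
By (V1), we also have the deterministic bound
\[
\max_{i\le n}\|\Delta_n\xi_i\|\le n^{-(1-d\max\{a,\tilde a\})/2+o(1)}=o(1/\ell_n).
\]
Set $\Lambda(u)=u^T\Sigma u/2$. For each $u\in\R^{d+1}$, and for $t_n=1$ or $t_n=\ell_n$, Lemma \ref{lap} now yields
\begin{equation}\label{mgf}
\log\E\exp(t_nu^TW_n)=t_n^2\,[\Lambda(u)+o(1)] .
\end{equation}
The case $t_n=1$ gives the convergence in distribution.

\emph{Every limit point lies in $\mathcal K$.} Let $n_k=\lfloor e^{k/\log k}\rfloor$, so that $n_k/n_{k-1}\to1$ and $\ell_{n_k}^2\sim2\log k$. For $n_{k-1}<n\le n_k$, put $T_n=\Delta_{n_k}S_n/\ell_{n_k}$. By (V2), $W_n/\ell_n=(I_{d+1}+o(1))T_n$. Doob's inequality for the submartingale $(\exp(\ell_{n_k}u^T\Delta_{n_k}S_n))_{n\le n_k}$ and \eqref{mgf} give, for $\varepsilon>0$,
\[
\PP\Big(\max_{n_{k-1}<n\le n_k}u^TT_n\ge\Lambda(u)+\tfrac12+\varepsilon\Big)\le k^{-1-2\varepsilon+o(1)} .
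\]
Hence, almost surely, $\limsup u^TT_n\le\Lambda(u)+1/2$ for all rational $u$. Taking for $u$ the coordinate vectors and their opposites shows that $(T_n)$ is bounded. Each limit point $\nu$ satisfies $u^T\nu\le\Lambda(u)+1/2$ for all $u$, by continuity. The choice $u=\Sigma^{-1}\nu$ gives $\nu\in\mathcal K$.

\emph{Every point of $\mathcal K$ is a limit point.} Let $m_k=k!$ and $\lambda_k=\ell_{m_k}^2\sim2\log k$. By (V2), $J_k=\Delta_{m_k}\Delta_{m_{k-1}}^{-1}\to0$. The vectors
\[
V_k=\Delta_{m_k}(S_{m_k}-S_{m_{k-1}})/\ell_{m_k}=(W_{m_k}-J_kW_{m_{k-1}})/\ell_{m_k}
\]
are independent, and $V_k-W_{m_k}/\ell_{m_k}\to0$ a.s.\ because $(W_n/\ell_n)$ is bounded. Since $\lambda_k\Cov V_k=\Cov W_{m_k}-J_k(\Cov W_{m_{k-1}})J_k\to\Sigma$, Lemma \ref{lap} gives, as before,
\[
\log\E\exp(\lambda_ku^TV_k)=\lambda_k[\Lambda(u)+o(1)]\qquad\text{for each }u.
\]
Fix $\nu$ in the interior of $\mathcal K$ and put $u=\Sigma^{-1}\nu$, so that $u^T\nu=2\Lambda(u)<1$. Let $\PP_k$ be the probability whose density with respect to $\PP$ is proportional to $\exp(\lambda_ku^TV_k)$, and let $\E_k$ be its expectation. As $\Lambda(u+w)-\Lambda(u)-w^T\nu=\Lambda(w)$, we have
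\[
\log\E_k\exp\big(\lambda_kw^T(V_k-\nu)\big)=\lambda_k[\Lambda(w)+o(1)]\qquad\text{for each }w.
\]
Let $\varepsilon>0$ and take for $w$ the $j$th coordinate vector multiplied by $\pm\varepsilon/\Sigma_{jj}$. Markov's inequality gives
\[
\PP_k\big(|(V_k-\nu)_j|>\varepsilon\big)\le2\exp\big(-\lambda_k[\varepsilon^2/(2\Sigma_{jj})+o(1)]\big)\to0 .
\]
So the event $F_k=\{\max_j|(V_k-\nu)_j|\le\varepsilon\}$ satisfies $\PP_k(F_k)\to1$. On $F_k$ we have $d\PP_k/d\PP\le\exp(\lambda_k[\Lambda(u)+\varepsilon\|u\|_1+o(1)])$, where $\|u\|_1=\sum_j|u_j|$. Therefore
\[
\PP(F_k)\ge k^{-2\Lambda(u)-2\varepsilon\|u\|_1+o(1)} .
\]
For small $\varepsilon$ these probabilities have an infinite sum, so almost surely infinitely many of the independent events $F_k$ occur. Letting $\varepsilon\to0$ along a sequence, we see that $\nu$ is almost surely a limit point of $(W_n/\ell_n)$. To conclude, apply this to a countable dense set of interior points of $\mathcal K$ and recall that a limit set is closed. \hfill$\Box$

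\subsection{Proof of Theorems \ref{weak} and \ref{strong}}\label{s5}

The hypothesis of Lemma \ref{lin} holds in every case:
\begin{itemize}
\item under (C1)i), $r>\tilde a>(1-\tilde ad)/4\ge s/2$;
\item under (C1)ii), $r=(1-a(d+2))/2>(1-\tilde ad)/4\ge\max\{\tilde a,s/2\}$;
\item in Parts ii) and iii), $\tilde a/2<a\le1/(d+2q+2)$, so $r=aq>\tilde aq/2\ge\max\{\tilde a,s/2\}$.
\end{itemize}
Note also that (C1) forces $\tilde a>1/(d+2q)$, hence $n\tilde h_n^{d+2q}\to0$. It remains to insert Lemma \ref{lim} in \eqref{master}. We set $c=\tilde c=0$ in Parts i).

In Parts i) and ii) of Theorem \ref{weak}, $D_n\to D(c,\tilde c)$. Thus $\Theta_n=A_n[W_n+D(c,\tilde c)B+o(1)]$, and Slutsky's lemma applies.

In Parts i) and ii) of Theorem \ref{strong}, $D_n/\ell_n\to D(c,\tilde c)$. Thus $\Theta_n/\ell_n=A_n[W_n/\ell_n+D(c,\tilde c)B+o(1)]$. Almost surely this sequence is bounded, with limit set $A(\mathcal K+D(c,\tilde c)B)=\mathcal E(D(c,\tilde c)B)$.

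In Parts iii), $D_n^{-1}\to0$, so $D_n^{-1}\Theta_n=A_n[D_n^{-1}W_n+B+o(1)]$. Under (C2), $D_n^{-1}W_n\to0$ in probability, since $(W_n)$ is tight. Under (C$'$2), $\ell_nD_n^{-1}\to0$, and the convergence is almost sure. \hfill$\Box$

\subsection{Proof of Proposition \ref{fix}}\label{s6}

i) The arguments of Section \ref{s2} and of \eqref{taylor} apply to $\E f_n$ in place of $f_n$. With \eqref{bias}, they give $\|\bar\theta_n-\theta\|\le n^{-\min\{aq,1\}+o(1)}=o(h_n/\log n)$. Put $g_n=f_n-\E f_n$. By \eqref{fluct} with $|\alpha|=2$,
\[
\nabla f_n(\bar\theta_n)=\nabla g_n(\bar\theta_n)=\nabla g_n(\theta)+o\big((nh_n^{d+2})^{-1/2}\big)\quad\text{a.s.}
\]
For the location, use \eqref{taylor} with $\bar\theta_n$ in place of $\theta$. For the size, use the last coordinate of \eqref{master}, which holds throughout (C1), and recall that $n\tilde h_n^{d+2q}\to0$. The recentred vector then equals $(A+o(1))(W_n+o(1))$ a.s., and Lemma \ref{lim} concludes.

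ii) Take $d=1$, $q=2$, the standard Gaussian kernel, and
\[
f(x)=\exp(-x-e^{-x}),\qquad h_n=n^{-1/8},\qquad\tilde h_n=n^{-2/9}.
\]
The kernel and the density are smooth and decay exponentially with all their derivatives, and the bandwidths are pure powers satisfying (H3). Assumptions (A1)--(A6) of \cite{mpt} hold, with $\theta=0$ and $f''(0)=-1/e$. So does (C1)i), since $\frac15<\frac29<\frac27$ and $\frac19<\frac18<\frac5{27}$. Here $\psi=f''/2$ and $f'''(0)=1/e$, so the first coordinate of $AB$ is $2/3$. As $nh_n^7=n^{1/8}$, \eqref{master} and Lemma \ref{lim} give
\[
\sqrt{nh_n^3}\,(\theta_n-\theta)\sim\tfrac23\,n^{1/16}\quad\text{a.s.}
\]
Thus $(\Theta_n)$ is not tight, and $(\Theta_n/\ell_n)$ is almost surely unbounded. \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{acosta} de Acosta, A. (1983), A new proof of the Hartman--Wintner law of the iterated logarithm. \textit{Ann. Probab.} \textbf{11}, 270--276.
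\bibitem{bgt} Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987), \textit{Regular Variation}. Cambridge University Press.
\bibitem{dz} Dembo, A. and Zeitouni, O. (1998), \textit{Large Deviations Techniques and Applications}, 2nd ed. Springer.
\bibitem{einmahl} Einmahl, U. (1987), A useful estimate in the multidimensional invariance principle. \textit{Probab. Theory Related Fields} \textbf{76}, 81--101.
\bibitem{koval} Koval, V. (2002), A new law of the iterated logarithm in $\R^d$ with application to matrix-normalized sums of random vectors. \textit{J. Theoret. Probab.} \textbf{15}, 249--257.
\bibitem{mp03} Mokkadem, A. and Pelletier, M. (2003), The law of the iterated logarithm for the multivariate kernel mode estimator. \textit{ESAIM Probab. Stat.} \textbf{7}, 1--21.
\bibitem{mp07} Mokkadem, A. and Pelletier, M. (2007), Compact law of the iterated logarithm for matrix-normalized sums of random vectors. \textit{Teor. Veroyatnost. i Primenen.} \textbf{52}, 752--767.
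\bibitem{mps} Mokkadem, A., Pelletier, M. and Slaoui, Y. (2009), The stochastic approximation method for the estimation of a multivariate probability density. \textit{J. Statist. Plann. Inference} \textbf{139}, 2459--2478.
\bibitem{mpt06} Mokkadem, A., Pelletier, M. and Thiam, B. (2006), Large and moderate deviations principles for recursive kernel estimators of a multivariate density and its partial derivatives. \textit{Serdica Math. J.} \textbf{32}, 323--354.
\bibitem{mpt} Mokkadem, A., Pelletier, M. and Thiam, B. (2008), Joint behaviour of semirecursive kernel estimators of the location and of the size of the mode of a probability density function. arXiv:0801.2070. Journal version: \textit{J. Probab. Stat.} (2011), Article ID 564297.
\bibitem{muller} M\"uller, H.G. (1989), Adaptive nonparametric peak estimation. \textit{Ann. Statist.} \textbf{17}, 1053--1069.
\bibitem{parzen} Parzen, E. (1962), On estimation of a probability density function and mode. \textit{Ann. Math. Statist.} \textbf{33}, 1065--1076.
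\bibitem{romano} Romano, J. (1988), On weak convergence and optimality of kernel density estimates of the mode. \textit{Ann. Statist.} \textbf{16}, 629--647.
\bibitem{sz} Salem, R. and Zygmund, A. (1954), Some properties of trigonometric series whose terms have random signs. \textit{Acta Math.} \textbf{91}, 245--301.
\bibitem{wd} Wegman, E.J. and Davies, H.I. (1979), Remarks on some recursive estimators of a probability density. \textit{Ann. Statist.} \textbf{7}, 316--327.
\bibitem{ww} Wolverton, C.T. and Wagner, T.J. (1969), Asymptotically optimal discriminant functions for pattern classification. \textit{IEEE Trans. Inform. Theory} \textbf{15}, 258--265.
\end{thebibliography}

\end{document}
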